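# A SHORT PROOF OF TWO THEOREMS OF VAN ZUYLEN ON EMPIRICAL DISTRIBUTION FUNCTIONS IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For independent observations with arbitrary df's, van Zuylen bounded the oscillation of the multivariate empirical process within an interval, and the supremum of the univariate empirical process under power weights of exponent less than ½. Both theorems are derived here from one short induction, in which a set is cut at a median. The only tools are the fourth moment of a sum of indicators and the inequalities of Minkowski and Markov. Discontinuous df's need no separate treatment, the logarithmic factor in the first theorem disappears, and it suffices that any four observations are independent.

KEY WORDS & PHRASES: *Empirical process, maximal inequality, bisection, four-wise independence.*

## 1. INTRODUCTION

Consider random vectors $X_{1N},\dots,X_{NN}$ in $\mathbb R^k$ with arbitrary, possibly discontinuous, distribution functions (df's) $F_{1N},\dots,F_{NN}$. We assume throughout that *every subfamily of at most four of these vectors is independent*, which includes the case of mutual independence. Write $\mathbb F_N$ for the empirical df and $\bar F_N=N^{-1}\sum_n F_{nN}$ for the averaged df. The masses they give to a Borel set $B$ are denoted by $\mathbb F_N\{B\}$ and $\bar F_N\{B\}$.

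An *interval* is a product of $k$ sets of the form $(a,b]\cap\mathbb R$, with $-\infty\le a<b\le\infty$. The suprema below are random variables, since right continuity allows us to restrict them to rational arguments. We put $0/0=0$.

Our purpose is to give a simple proof of the two theorems of VAN ZUYLEN [14] (see also [13]), which were designed for the asymptotic theory of rank statistics. The first extends a lemma of VAN ZWET for i.i.d. observations (lemma 4.4 in [9]).

**THEOREM 1.** *For all $k,N\ge1$ and every Borel set $B\subset\mathbb R^k$,*

$$
E\sup_J\big|\mathbb F_N\{B\cap J\}-\bar F_N\{B\cap J\}\big|\le 14^k\Big(\frac{2\bar F_N\{B\}}{N}\Big)^{1/2},\tag{1.1}
$$

*where $J$ runs through all intervals. Hence, for $\varepsilon>0$, $M=14^k\sqrt2/\varepsilon$ and every interval $I_N$,*

$$
P\Big(\sup_{J\subset I_N}\big|\mathbb F_N\{J\}-\bar F_N\{J\}\big|>M\Big(\frac{\bar F_N\{I_N\}}{N}\Big)^{1/2}\Big)\le\varepsilon.\tag{1.2}
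$$

In theorem 1 of [14] the threshold is $M(\log(N+1)\,\bar F_N\{I_N\}/N)^{1/2}$. That version follows from (1.2) on replacing $M$ by $M(\log2)^{-1/2}$.

The second theorem was stated for continuous df's by SEN [10]. For the defect in the original proof, see SHORACK [11] and [14].

**THEOREM 2.** *Let $k=1$, $N\ge1$, $\delta\in(0,\frac12]$ and*

$$
W_{N\delta}=\sup_{x\in\mathbb R}\frac{N^{1/2}\,|\mathbb F_N(x)-\bar F_N(x)|}{\big(\bar F_N(x)(1-\bar F_N(x))\big)^{1/2-\delta}}.
$$

*Then $EW_{N\delta}\le81/\delta$. Hence $P(W_{N\delta}\ge M)\le\varepsilon$ for $\varepsilon>0$ and $M=81/(\delta\varepsilon)$.*

In [14] the theorems are proved separately. The first rests on a grid, Hoeffding's comparison with the binomial law and Bernstein's inequality. The second uses moments of high order, a linearly interpolated process, a fluctuation inequality from BILLINGSLEY [3] and the linear bounds of [15]. A randomization then removes the continuity assumption from both.

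The simplest later approach known to us is that of MARCUS and ZINN [5] to weighted univariate processes. There one symmetrizes with random signs, conditions on the sample, orders it, and applies a maximal inequality to the resulting weighted partial sums. For mutually independent vectors, symmetrization also yields (1.2), with another constant, if it is followed by a multiparameter maximal inequality (WICHURA [16]) or by entropy bounds and chaining. A recent non-i.i.d. bound of the latter kind is in [4, section 9.1.1]. We therefore do not claim that the removal of the logarithm is new in that case.

The present proof needs no symmetrization, conditioning or discretization, and it quotes no maximal or exponential inequality. Both theorems come from the deterministic inequality (2.4), and independence is used only to expand one fourth power. The argument does not give the exponential tail bounds available through symmetrization, but these are not part of either theorem.

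Bisection is a classical way to bound maxima of partial sums. See [3, section 12] and MÓRICZ [6], whose treatment of the maximum of two halves we follow. It is combined with induction on the dimension in BICKEL and WICHURA [2] and MÓRICZ [7], and the same recursion underlies BENTLEY's algorithm [1] for computing a multivariate empirical df.

The simplification here comes from bisecting an arbitrary Borel set at a median of the averaged distribution. The cutting hyperplane, however much mass it carries, goes into a term with one coordinate fewer, so discontinuities do no harm. The recursion stops when the expected number of observations is at most two, where a trivial bound replaces the usual interpolation.

Maximal inequalities for four-wise independent random walks are studied by NARAYANAN [8]. For uniform points in a cube, SUZUKI [12] obtains the rate $N^{-1/2}$ with a far better dependence on $k$ than ours, using an order of independence that grows with $N$.

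Section 2 contains the induction, and the theorems are deduced in section 3.

## 2. SOME LEMMAS

Fix $N$, write $\|Y\|=(EY^4)^{1/4}$, and define for Borel sets $B\subset\mathbb R^k$

$$
\mu(B)=N\bar F_N\{B\},\qquad \nu(B)=N\mathbb F_N\{B\}-\mu(B).
$$

**LEMMA 1.** *For Borel sets $A\subset B$,*

$$
|\nu(A)|\le|\nu(B)|+\mu(B)\tag{2.1}
$$

*and*

$$
E\,\nu(B)^4\le\mu(B)+3\mu(B)^2.\tag{2.2}
$$

**PROOF.** Both $N\mathbb F_N\{A\}$ and $\mu(A)$ lie between $0$ and $|\nu(B)|+\mu(B)$, which gives (2.1).

Let $p_n=P(X_{nN}\in B)$ and $Z_n=1_B(X_{nN})-p_n$, so that $EZ_n^4\le EZ_n^2\le p_n$. In the expansion of $(\sum_nZ_n)^4$, a product in which some index occurs exactly once has mean zero. Hence

$$
E\,\nu(B)^4=\sum_nEZ_n^4+3\sum_{n\ne n'}EZ_n^2\,EZ_{n'}^2\le\mu(B)+3\mu(B)^2.\qquad\square
$$

Put $D_0(B)=|\nu(B)|$ and, for $j=1,\dots,k$,

$$
D_j(B)=\sup_{x_1,\dots,x_j\in\mathbb R}\big|\nu(\{y\in B:\ y_1\le x_1,\dots,y_j\le x_j\})\big|.
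$$

**LEMMA 2.** *Let $0\le j\le k$ and let $m\ge1$ be real. For every Borel set $B$ with $\mu(B)\le m$,*

$$
\|D_j(B)\|\le7^j\sqrt{2m}.\tag{2.3}
$$

**PROOF.** For $j=0$ this follows from (2.2), because $m+3m^2\le4m^2$. For $j\ge1$ and $m\le2$, (2.1) then gives $\|D_j(B)\|\le\sqrt{2m}+m\le2\sqrt{2m}$.

For $j\ge1$ and $m>2$ we use induction on $j+\lfloor m\rfloor$. Let $c$ be a median of the $j$-th coordinate under the restriction of $\mu$ to $B$ (any $c$ will do if $\mu(B)=0$). Then each of the sets

$$
B^-=\{y\in B:\ y_j<c\},\qquad B^+=\{y\in B:\ y_j>c\}
$$

has $\mu$-measure at most $m/2$.

Consider a set $\{y\in B: y_1\le x_1,\dots,y_j\le x_j\}$. If $x_j<c$, it lies in $B^-$. If $x_j\ge c$, split it into its parts in $B^+$ and in $B\setminus B^+$; on $B\setminus B^+$ the condition $y_j\le x_j$ holds automatically. Therefore

$$
D_j(B)\le D_{j-1}(B\setminus B^+)+\max\big(D_j(B^-),D_j(B^+)\big).\tag{2.4}
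$$

Apply the induction hypothesis to $B\setminus B^+$ with $(j-1,m)$, and to $B^-$ and $B^+$ with $(j,m/2)$. Since $\max(a,b)^4\le a^4+b^4$, Minkowski's inequality yields

$$
\|D_j(B)\|\le7^{j-1}\sqrt{2m}+2^{1/4}\,7^j\sqrt m=\big(\tfrac17+2^{-1/4}\big)\,7^j\sqrt{2m}.
$$

As $2^{-1/4}<\frac67$, this proves (2.3). $\square$

## 3. PROOFS OF THE THEOREMS

Write $\Delta(B)=\sup_J|\nu(B\cap J)|$, with $J$ running through all intervals. In this notation (1.1) reads

$$
E\Delta(B)\le14^k\sqrt{2\mu(B)}.\tag{3.1}
$$

**PROOF OF THEOREM 1.** If $\mu(B)<1$, then (2.1) and $E|\nu(B)|\le2\mu(B)$ give $E\Delta(B)\le3\mu(B)\le3\sqrt{\mu(B)}$, and (3.1) holds.

Suppose that $\mu(B)\ge1$. The indicator of a bounded interval is a signed sum of the indicators of $2^k$ orthants $\{y:y_1\le x_1,\dots,y_k\le x_k\}$, and every interval is an increasing union of bounded ones. Thus $\Delta(B)\le2^kD_k(B)$. Since $ED_k(B)\le\|D_k(B)\|$, lemma 2 with $m=\mu(B)$ gives (3.1).

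Finally, (1.2) follows from (1.1) with $B=I_N$ by Markov's inequality. If $\bar F_N\{I_N\}=0$, then (1.1) shows directly that the supremum vanishes almost surely. $\square$

**PROOF OF THEOREM 2.** We use the customary dyadic decomposition of the tails. For $u\ge0$ let $T(u)$ be the union of all half-lines $(-\infty,x]$ and $(x,\infty)$ that have $\bar F_N$-mass at most $u$. The half-lines of either kind are nested, so $T(u)$ is a Borel set with $\bar F_N\{T(u)\}\le2u$. By (3.1),

$$
E\Delta(T(u))\le28\sqrt{Nu}.\tag{3.2}
$$

Put $h(x)=\min(\bar F_N(x),1-\bar F_N(x))$. If $h(x)\le u$, one of the two half-lines at $x$ is contained in $T(u)$. Since $\nu(\mathbb R)=0$, in either case

$$
N|\mathbb F_N(x)-\bar F_N(x)|\le\Delta(T(u)).\tag{3.3}
$$

Taking $u=0$ in (3.2) and (3.3) shows that, almost surely, the points with $h(x)=0$ contribute nothing to $W_{N\delta}$. For every other $x$ there is an integer $r\ge1$ with $2^{-r-1}<h(x)\le2^{-r}$, and then $\bar F_N(x)(1-\bar F_N(x))>2^{-r-2}$. So (3.3) gives, almost surely,

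$$
W_{N\delta}\le N^{-1/2}\sum_{r=1}^\infty2^{(r+2)(1/2-\delta)}\,\Delta(T(2^{-r})).
$$

Taking expectations and using (3.2), we obtain

$$
EW_{N\delta}\le56\sum_{r=1}^\infty2^{-(r+2)\delta}\le56\int_0^\infty2^{-\delta t}\,dt=\frac{56}{\delta\log2}<\frac{81}{\delta}.
$$

Markov's inequality completes the proof. $\square$
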